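# Complete Dictionary Recovery over the Sphere: The Trust-Region Method Takes the Shortest Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider recovering an invertible matrix $A_0$ from $Y=A_0X_0\in\mathbb R^{n\times p}$, where $X_0$ is Bernoulli-Gaussian. Sun, Qu and Wright solved this problem with a Riemannian trust-region method of tiny radius $\Delta$, followed by linear programming rounding. Their iteration bound has order at least $n^{13}$. We determine the route the method follows. From a random initialization, and for every radius below a dimension-free constant, it follows the great circle to a dictionary atom. It therefore uses asymptotically as few steps as a method that knows the dictionary and obeys the same limit on step length. The first step has a phase transition at $\Delta=1/(\sqrt6\log n)$, and one step suffices when $\Delta=\pi/2$. From the worst initialization, with fixed radius and smoothing and a half-step safeguard, the number of steps is $\Theta(\log n)$.

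## I. Introduction

Many guarantees for nonconvex recovery are proved in two stages. One first shows that every saddle point has a direction of negative curvature. One then divides the range of the objective by the least progress that a step can make. This proves polynomial running time, but it says little about where the iterates go.

A prominent example is complete dictionary recovery [1], [2], [3]. We observe $Y=A_0X_0$, where $A_0$ is invertible and the entries of $X_0$ are independent products of a $\mathrm{Ber}(\theta)$ variable and a standard Gaussian. Sun, Qu and Wright [1] apply a trust-region method (TRM) of fixed radius $\Delta$ to

$$
\text{minimize}\quad f(q)=\frac1p\sum_{k=1}^p h_\mu(q^*\widehat y_k)\quad\text{subject to}\quad q\in\mathbb S^{n-1}.\tag{I.1}
$$

Here $h_\mu(t)=\mu\log\cosh(t/\mu)$, and $\widehat Y$ is $Y$ or a preconditioned version of it. Their theorems require $\mu\lesssim n^{-5/4}$ and $\Delta\lesssim\mu^2n^{-7/2}$. Their iteration bound contains the term $n/\Delta^2\gtrsim n^{13}$.

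We ask: *what route does this algorithm take, and how does the route depend on the radius?* The population objective has exponentially many saddle points, with curvatures as weak as $1/n$, so one might expect a winding route. In fact the route from a random point is asymptotically straight:

$$
q^{(r)}\approx\cos(r\Delta)\,q^{(0)}+\sin(r\Delta)\,a,
$$

where, up to sign, $a$ is the atom most correlated with $q^{(0)}$. This holds for the parameters of [1], and also for radii that do not depend on $n$.

To see the mechanism, take $A_0=I$. Near a random point, $f$ is close to an affine function of $\|q\|_4^4$, and the trust-region step has the form

$$
\delta_i\approx\frac{q_i(q_i^2-\beta)}{\lambda-3q_i^2},\qquad\lambda>3\|q\|_\infty^2 .
$$

As $\lambda$ decreases to its lower limit, the coordinates other than the largest absorb a step length of only about $1/(\sqrt6\log n)$. The remaining length must go into one coordinate. For special initializations many coordinates compete at the top. The method then needs order $\log n$ steps, and with a simple safeguard this is the worst case.

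### A. Prior Work and Connections

To our knowledge, the iteration bounds available for (I.1) and its nonsmooth limit are polynomial in $n$. Gilboa, Buchanan and Wright [4] analyze randomly initialized gradient descent, with a bound of order at least $n^2$. Bai, Jiang and Sun [5] obtain $\widetilde O(n^4)$ subgradient steps per run. General trust-region analyses [6], [7] depend polynomially on the inverse curvature at saddle points, which here has order $n$. Fixed-point methods for related contrasts are faster [8], [9]. For example, the tensor power method has a logarithmic bound when random restarts are used [9]. These results do not describe the TRM, and they do not cover every initialization.

Several ingredients come from earlier work.

- In independent component analysis, it is known that a Hessian at a random point reveals the components [10], [11], [12]. Our statement for $\Delta=\pi/2$ is a version of that principle.
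- Concavity in the squared coordinates is the hidden convexity of [13].
- Tracking the lead of the largest coordinate is central to [4], [5].
- The first-step transition is an approach to the "hard case" of [14], and resembles condensation in the spherical model [15].
- Backtracking along a trust-region step appears in [16].

Our contributions are the description of the trajectory at all small radii, the critical radius, and the matching worst-case bounds. We do not optimize the sample size. Methods based on tensor unfolding need fewer samples [17].

### B. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, and $(\cdot)^*$ for transposition. Products and powers of vectors are entrywise. The vector $q_{-1}$ is $q$ with its first entry set to zero. For a unit vector $q$, put

$$m=\|q\|_\infty,\qquad \nu=\|q\|_4^4,\qquad\text{so that}\qquad 1/n\le\nu\le\|q\|_6^3\le m^2 .$$

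Throughout, $\theta\in(0,1)$ is fixed and $\mu\le1$. The constants $c,C>0$ may change from line to line, and $o(1)$ refers to $n\to\infty$.

## II. The Route of the Riemannian Trust-Region Method

### A. Basic Facts about $f$

As in [1], we take $\widehat Y=Y$ when $A_0$ is orthogonal, and $\widehat Y=\sqrt{\theta p}\,(YY^*)^{-1/2}Y$ in general. In the second case $\widehat Y=BX_0$, where $B^*B=\Sigma^{-1}$ and $\Sigma=X_0X_0^*/(\theta p)$. Thus in both cases

$$\widehat Y=QMX_0,\qquad Q\text{ orthogonal},\qquad M\in\{I,\Sigma^{-1/2}\}.$$

In particular, the condition number of $A_0$ plays no role.

We call the vectors $\pm Qe_i$ *targets*. The *rounding region* $\mathcal B$ consists of the points within angle $\alpha=1/12$ of a target. For $\theta<1/3$, one linear program turns any point of $\mathcal B$ into an exact row of $X_0$ (Section III).

In the proofs we rotate so that $Q=I$. Then $f(q)=f_0(Mq)$, where $f_0$ is the objective with data $X_0$. Conditioning on the support gives

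$$
\mathbb Ef_0=F_{\psi_\mu},\qquad F_\psi(q)=\mathbb E\,\psi\Big(\sum_i\omega_iq_i^2\Big),\qquad\psi_\mu(s)=\mathbb E\,h_\mu(\sqrt s\,Z).
$$

Here the $\omega_i$ are independent $\mathrm{Ber}(\theta)$ variables and $Z\sim\mathcal N(0,1)$.

### B. The Algorithm

At an iterate $q$, let $g$ and $H$ be the Riemannian gradient and Hessian of $f$. The TRM computes a global minimizer $\delta$ of $g^*\delta+\frac12\delta^*H\delta$ over tangent vectors with $\|\delta\|\le\Delta$. Ties are broken arbitrarily. The next iterate is

$$\exp_q(\delta)=q\cos\|\delta\|+\frac{\delta}{\|\delta\|}\sin\|\delta\| .$$

This is the algorithm of [1], which we call the *plain* TRM. The *safeguarded* TRM moves to whichever of $\exp_q(\delta)$ and $\exp_q(\delta/2)$ has the smaller objective value. For either method, $T$ is the first $r$ with $q^{(r)}\in\mathcal B$.

By [14], there is a $\lambda_0\ge0$ such that, on the tangent space,

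$$
(H+\lambda_0I)\delta=-g,\qquad H+\lambda_0I\succeq0,\qquad\lambda_0(\Delta-\|\delta\|)=0.\tag{II.1}
$$

### C. Main Convergence Results

Call a radius *large* if $\Delta\ge(\log n)^{-1/2}$, and *small* otherwise. The first two theorems assume that $q^{(0)}$ is uniform on the sphere and independent of the data, that $e^{-\sqrt n}\le\mu\le1$, and that

$$
p\ge C_0\Big(1+\frac\Delta\mu\Big)^2\log\frac p\mu\times\begin{cases}n^3/\Delta^2,&\Delta\text{ large},\\ n^4,&\Delta\text{ small}.\end{cases}\tag{II.2}
$$

For fixed $\mu$ and $\Delta$, this asks for order $n^3\log n$ samples. For large $n$, (II.2) also follows from the hypotheses of [1, Theorem II.3].

**Theorem II.1 (The first step).** *For every $\eta\in(0,1)$ there are $C_0$ and $n_0$, depending only on $\theta$ and $\eta$, with the following property. Let $n\ge n_0$ and $0<\Delta\le\pi/2$, and let $a$ be the target nearest to $q^{(0)}$. With probability at least $1-\eta$, the first step satisfies*

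$$
\left|\frac{\langle\delta,a\rangle^2}{\Delta^2}-\Big(1-\frac{\Delta_c^2}{\Delta^2}\Big)_+\right|\le\eta,\qquad\Delta_c=\frac1{\sqrt6\,\log n}.
$$

*In particular, if $\eta\le1/200$ and $\Delta=\pi/2$, the plain TRM has $T=1$ on this event.*

**Theorem II.2 (Random initialization).** *There is a $\Delta_0=\Delta_0(\theta)>0$ such that, for every $\eta\in(0,1)$, there are $C_0$ and $n_0$, depending only on $\theta$ and $\eta$, with the following property. Let $n\ge n_0$ and $0<\Delta\le\Delta_0$. With probability at least $1-\eta$, the plain TRM satisfies*

$$
\max_{r\le T}\big\|q^{(r)}-\cos(r\Delta)q^{(0)}-\sin(r\Delta)a\big\|\le\eta,\qquad T\le1+\frac{\pi/2-\alpha+\eta}{\Delta}.
$$

*Here $a$ is the target nearest to $q^{(0)}$, or its negative.*

The geodesic distance from $q^{(0)}$ to $\mathcal B$ is $\pi/2-\alpha-o(1)$. Every sequence with steps of length at most $\Delta$ therefore needs $(\pi/2-\alpha-o(1))/\Delta$ steps. If $\Delta$ is fixed, $(\pi/2-\alpha)/\Delta$ is not an integer, and $\eta$ is small, then the TRM uses exactly the minimum possible number.

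In the next two theorems $\mu$ is fixed, and constants may depend on $\theta$ and $\mu$. Both assume $p\ge C_0n^3\log p$, and both hold with probability at least $1-Cp^{-10}$.

**Theorem II.3 (Arbitrary initialization: upper bound).** *There is a $\Delta_0>0$ such that, for all $n\ge2$, all $\Delta\le\Delta_0$ and every initialization, the safeguarded TRM has*

$$T\le C\Delta^{-2}\log n .$$

*The plain TRM obeys the same bound if, in addition, $\Delta\le(2-\eta)/\sqrt n$ for a fixed $\eta>0$. The constants then also depend on $\eta$.*

**Theorem II.4 (Arbitrary initialization: lower bound).** *Let $n$ be large, and let $(Q^*q^{(0)})_i$ be proportional to $(\lfloor\sqrt n\rfloor+1-i)_+$. Allow each iteration to choose any radius in $(0,1/400]$, and to move to $\exp_q(t\delta)$ for any $t\in[1/2,1]$. Then*

$$\|Q^*q^{(r)}\|_\infty\le n^{-1/5}\qquad\text{for all }r\le c\log n .$$

*In particular, $T>c\log n$.*

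The scale $2/\sqrt n$ in Theorem II.3 is sharp for the population objective. At a point of $\{\pm n^{-1/2}\}^n$, the gradient vanishes. The Hessian is a negative multiple of the identity, by symmetry and concavity of $\psi_\mu$. Every tangent vector of length $\Delta$ is therefore an admissible step. If $\cos\Delta=1-2j/n$, the plain TRM may flip $j$ signs back and forth forever. The smallest such radius is $(2+o(1))/\sqrt n$.

### D. Geometric Estimates

Call $\psi\in C^4(\mathbb R)$ *$K$-regular* if its first four derivatives are bounded by $K$ and $\psi''\le-1/K$ on $[0,1]$. Define

$$\operatorname{sp}(q)=\Big(\sum_i\min\{q_i^2,1/n\}\Big)^{1/2}.$$

This function is 1-Lipschitz. Call $q$ *spread* if $\operatorname{sp}(q)\ge1/25$.

**Lemma II.5.** *Suppose that $\varepsilon=\sqrt{n\log(p/\mu)/p}$ is at most $c(\theta)$. With probability at least $1-Cp^{-10}$, we have $\|M-I\|\le C\varepsilon$, and the following hold.*

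*(a) There is a $K(\mu)$-regular $\psi$, equal to $\psi_\mu$ on $[0,4]$, such that $f-F_\psi$ and its Riemannian gradient and Hessian are bounded by $C(\theta,\mu)\varepsilon$ on the sphere.*

*(b) If $\mu\ge e^{-\sqrt n}$ and $n\ge n_0(\theta)$, there is a $K(\theta)$-regular $\psi$ such that, at every spread unit vector,*

$$\|\operatorname{grad}(f-F_\psi)\|\le C(\theta)\varepsilon+n^{-3},\qquad\|\operatorname{Hess}(f-F_\psi)\|\le C(\theta)\varepsilon/\mu+n^{-3}.$$

*Proof.* See Section V-A. ∎

We use two models of $F_\psi$. The first is accurate when all coordinates are small. The second is accurate when all but one are small.

**Lemma II.6.** *Let $\psi$ be $K$-regular. The following hold on the sphere, with $C=C(K)$.*

*(a) Put $P(q)=-\frac14\|q\|_4^4$ and $\kappa=-2\theta(1-\theta)\psi''(\theta)>0$. Then*

$$\|\operatorname{grad}(F_\psi-\kappa P)\|\le Cm^2\|q\|_6^3,\qquad\|\operatorname{Hess}(F_\psi-\kappa P)\|\le Cm^4 .$$

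*(b) Put $F_1(q)=\mathbb E\psi(\theta+(\omega_1-\theta)q_1^2)$. Then*

$$\|\operatorname{grad}(F_\psi-F_1)\|\le C\|q_{-1}\|_6^3,\qquad\|\operatorname{Hess}(F_\psi-F_1)\|\le C\|q_{-1}\|_6^2 .$$

*Proof.* See Section V-B. ∎

Dividing $f$ by $\kappa$ does not change the steps. Let $\epsilon_g$ and $\epsilon_H$ be the norms of the Riemannian gradient and Hessian of $f/\kappa-P$ at $q$.

**Lemma II.7 (Step equation).** *There are scalars $\lambda,\beta$ and a vector $z$ such that*

$$
(\lambda-3q_i^2)\,\delta_i=q_i(q_i^2-\beta)+z_i\qquad\text{for all }i,\tag{II.3}
$$

$$
\|z\|\le\epsilon_g+\epsilon_H\Delta,\qquad|\beta-\nu|\le3\|q\|_6^3\Delta,\qquad\lambda\ge3m^2-3m^4-\epsilon_H .
$$

*If $\lambda>\nu$, then $\|\delta\|=\Delta$.*

*Proof.* We have $\operatorname{grad}P=\nu q-q^3$ and $\operatorname{Hess}P[v,v]=\nu\|v\|^2-3\|qv\|^2$. Choose $i$ with $|q_i|=m$, and test the normalized projection of $e_i$ onto the tangent space. This gives

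$$\lambda_{\min}(\operatorname{Hess}P)\le\nu-3m^2(1-m^2).\tag{II.4}$$

Now apply (II.1) to $f/\kappa$, and put $\lambda=\lambda_0+\nu$ and $\beta=\nu+3\langle q^3,\delta\rangle$. ∎

### E. Proofs for Random Initialization

After a signed permutation, we may assume $q^{(0)}_1\ge q^{(0)}_2\ge\dots\ge0$. For $i\ge2$, define

$$b_i=\max\{q_i^{(0)},n^{-1/2}\},\qquad A_i=\big(1-b_i/q_1^{(0)}\big)^{-1}.$$

**Lemma II.8.** *For large $n$, with probability at least $1-\eta/2$, the vector $q=q^{(0)}$ satisfies*

$$nq_1^2=(2+o(1))\log n,\qquad n(q_1^2-q_2^2)\ge\eta/8,\qquad\operatorname{sp}(q)\ge0.7,$$

$$n\nu=3+o(1),\qquad n^2\|q\|_6^6=15+o(1).$$

*Moreover, $1\le A_i\le C_\eta\log n$ and $b_i^2/A_i\ge c_\eta/n$. With an absolute constant $C$,*

$$\sum_{i\ge2}A_i^8\,b_i^{2j}\le Cn^{1-j}\qquad(j=1,3,5).\tag{II.5}$$

*Proof.* See Section V-C. ∎

We work on the events of Lemmas II.5(b) and II.8. Put $\epsilon=\epsilon_g+(\epsilon_H+3m^4)\Delta$. Then $\|z\|\le\epsilon$ and $(\lambda-3m^2)\Delta\ge-\epsilon$. At spread points, (II.2) and Lemma II.6(a) give

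$$
\epsilon\le Cm^2\|q\|_6^3+Cm^4\Delta+\begin{cases}\iota\Delta/n,&\Delta\text{ large},\\ n^{-3/2},&\Delta\text{ small}.\end{cases}\tag{II.6}
$$

Here $\iota>0$ can be made as small as we wish by increasing $C_0$.

The following observation is used twice. Suppose that $\Delta$ is small, $q$ is spread, $q_1=m\ge q_1^{(0)}/2$, and $\|q\|_6^3=O(1/n)$. Then

$$
\epsilon=o(q_1/n),\qquad\beta=O(1/n),\qquad\lambda>3q_1^2,\qquad\delta_1>0,\qquad\|\delta\|=\Delta.\tag{II.7}
$$

The first two claims follow from (II.6) and Lemma II.7. They show that the right side of (II.3) for $i=1$ equals $(1+o(1))q_1^3$. If $\lambda\le3q_1^2$, the left side has magnitude at most $\epsilon=o(q_1^3)$, which is impossible. The last two claims follow.

**Proof of Theorem II.1.** Let $q=q^{(0)}$.

*Large radius.* Here $\epsilon\le2\iota\Delta/n$, so $\lambda\ge3q_1^2-2\iota/n>\nu$ and $\|\delta\|=\Delta$. For small $\iota$ and $i\ge2$,

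$$\lambda-3q_i^2\ge2(q_1^2-q_i^2)\ge\max\{2q_1^2/A_i,\ \eta/(4n)\}.$$

Since $\beta=O(1/n)$, equations (II.3) and (II.5) give

$$
\|\delta_{-1}\|\le\frac C{nq_1^2}+\frac{8\iota\Delta}\eta=\Big(o(1)+\frac{8\iota}\eta\Big)\Delta.\tag{II.8}
$$

This proves the claim, because $\Delta_c=o(\Delta)$.

*Small radius.* Now (II.7) applies. For $i\ge2$,

$$1\le(1-3q_i^2/\lambda)^{-1}\le1+A_iq_i^2/q_1^2 .$$

Also $\beta=\nu+o(1/n)$ and $\epsilon\max_iA_i=o(1/n)$. By (II.3) and (II.5), $\lambda\delta_{-1}$ is within $o(1/n)$ of $q^3-\nu q$. The latter vector has squared norm $\|q\|_6^6-\nu^2=(6+o(1))/n^2$. Hence

$$
\|\delta_{-1}\|=(1+o(1))\frac{\sqrt6}{n\lambda},\qquad\delta_1=(1+o(1))\frac{q_1^3}{\lambda-3q_1^2}.
$$

If $\lambda-3q_1^2\ge n^{-1/4}\lambda$, then $\delta_1=o(\Delta)$ and $\Delta\le(1+o(1))\Delta_c$. Otherwise $\lambda=(6+o(1))\log n/n$, and so $\|\delta_{-1}\|=(1+o(1))\Delta_c$. In both cases the claim follows from $\|\delta\|=\Delta$. ∎

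We next identify a cone in which the method moves straight toward $e_1$. Write

$$q=\sin\phi\;e_1+\cos\phi\;w,\qquad w\perp e_1,\quad\|w\|=1 .$$

**Proposition II.9 (Motion inside the cone).** *Let $\zeta$ and $\Delta$ be below suitable constants depending only on $\theta$. Suppose that $q$ is spread, $0<\phi<\pi/2-\alpha$, and $\|w\|_6\le\zeta\phi$. Then the next plain iterate satisfies*

$$
\phi^+=\phi\pm\Delta+O(\zeta^2\Delta),\qquad\|w^+-w\|=O(\zeta^2\Delta),\qquad\|w^+\|_6\le\zeta|\phi^+| .
$$

*The sign is positive if $\phi\ge\Delta/4$. In all cases $|\phi^+|\ge\phi+\Delta/4$.*

*Proof.* Write $F_1(q)=G(\phi)$. Then

$$
G'(\phi)=\theta(1-\theta)\sin2\phi\int_{-\theta\sin^2\phi}^{(1-\theta)\sin^2\phi}\psi''(\theta+s)\,ds .
$$

Thus $-G'\ge c\phi^3$ on the stated range. Also $|G''|\le C$, and $G''\le-c\phi^2$ near zero. For $\Delta$ below a constant, it follows that

$$-G'-G''\Delta\ge c(\phi^3+\phi^2\Delta).$$

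Let $t=\cos\phi\,e_1-\sin\phi\,w$. The gradient of $F_1$ is $G't$. Its Hessian has eigenvalue $G''$ on $t$, and eigenvalue $-G'\tan\phi\ge0$ on the rest of the tangent space.

Let $E=\|\operatorname{grad}(f-F_1)\|+\Delta\|\operatorname{Hess}(f-F_1)\|$. Since $\|w\|_6^3\ge1/n$, Lemmas II.5(b) and II.6(b) give

$$E\le C\zeta^2(\phi^3+\phi^2\Delta).$$

By (II.1),

$$|(G''+\lambda_0)\langle\delta,t\rangle+G'|\le E,\qquad(G''+\lambda_0)\Delta\ge-E .$$

Together these imply $(G''+\lambda_0)\Delta\ge-G'-3E$. Hence $\lambda_0\Delta\ge c(\phi^3+\phi^2\Delta)$ for small $\zeta$. So $\|\delta\|=\Delta$, and the part of $\delta$ orthogonal to $t$ has norm at most $E/\lambda_0\le C\zeta^2\Delta$. If $\phi\ge\Delta/4$, then $3E<-G'$, which forces $\langle\delta,t\rangle>0$.

The next iterate is therefore within $C\zeta^2\Delta$ of $\sin(\phi\pm\Delta)e_1+\cos(\phi\pm\Delta)w$. The coordinates $(\phi,w)$ are Lipschitz where $|\phi|\le\pi/2-\alpha/2$. This gives the estimates for $\phi^+$ and $w^+-w$, and hence $|\phi^+|\ge\phi+\Delta/4$. Finally, $\|w^+\|_6\le\zeta\phi+C\zeta^2\Delta\le\zeta|\phi^+|$. ∎

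A large step enters this cone at once. Small steps enter it after travelling a negligible distance.

**Proposition II.10 (Entering the cone).** *Let $\Delta$ be small, and fix $L>0$. Let $r_0$ be the first index with $q_1^{(r_0)}>Ln^{-1/3}$. Then $r_0\Delta=o(1)$ and $\|q^{(r_0)}_{-1}\|_6\le C_1n^{-1/3}$, where $C_1$ is absolute.*

*Proof.* Write $x_r=q_1^{(r)}$, and put $D_i=1/b_i-1/x_0=1/(A_ib_i)$. We prove by induction on $r\le r_0$ that $r\Delta=o(1)$, that $x_r\ge x_0\cos^r\Delta\ge x_0/2$, and that

$$|q_i^{(r)}|\le\frac1{D_i+1/x_r}\qquad(i\ge2).\tag{II.9}$$

This bound implies $|q_i^{(r)}|\le A_ib_i$. By (II.5), it gives the asserted $\ell^6$ estimate.

Consider a step from $q=q^{(r)}$ with $r<r_0$, and write $x=x_r$. The point is within $o(1)$ of $q^{(0)}$, so it is spread and (II.7) applies. Put

$$s=\frac{\tan\Delta}\Delta,\qquad N=x^2-\beta+\frac{z_1}x=(1+o(1))x^2,\qquad u=\frac{sN}{\lambda-3x^2}>0 .$$

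Then $q^+=\cos\Delta\,(q+s\delta)$ and $x^+=\cos\Delta\,(1+u)x$.

*Preservation of (II.9).* Fix $i\ge2$. Let $y$ be the right side of (II.9), and let $\rho=y/x$. Since $x\ge x_0/2$, we have $y\ge b_i/2$ and $1-\rho\ge1/(2A_i)$. Thus $\beta=o(xy)$ and $(1-\rho)xy^2\ge c_\eta x/n$. By (II.7),

$$
\rho N-\Big(y^2-\beta+\frac\epsilon y\Big)\ge(1-\rho)(xy+\beta)-\frac{2\epsilon}y\ge0 .
$$

Also, because $sN\le3x^2$,

$$\lambda-3y^2=\frac{sN}u+3x^2(1-\rho^2)\ge sN\Big(\frac1u+1-\rho\Big).$$

The function $v\mapsto1+s(v-\beta)/(\lambda-3v)$ is positive and increasing on $[0,x^2]$. So (II.3) yields

$$
|q_i+s\delta_i|\le y\Big(1+s\,\frac{y^2-\beta+\epsilon/y}{\lambda-3y^2}\Big)\le\frac{y(1+u)}{1+(1-\rho)u}=\frac1{D_i+\frac1{(1+u)x}} .
$$

Multiplying by $\cos\Delta\le1$ gives (II.9) at time $r+1$.

*Number of steps.* For $i\ge2$ we have $\lambda-3q_i^2\ge\lambda/(2A_i)$. Hence (II.3), (II.5) and (II.7) give $\|\delta_{-1}\|\le C/(n\lambda)$, where $C$ may depend on $L$.

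Put $\tilde x_r=x_r/\cos^r\Delta\in[x_r,2x_r]$, so that $\tilde x_{r+1}=(1+u)\tilde x_r$. Then

$$
\delta_1\le\tilde x_{r+1}-\tilde x_r,\qquad\tilde x_r^{-2}-\tilde x_{r+1}^{-2}\ge\frac{u}{4x^2(1+u)}\ge\frac1{8\lambda}.
$$

Now sum $\Delta\le\delta_1+\|\delta_{-1}\|$ over the steps taken so far. If $r+1<r_0$, we obtain

$$(r+1)\Delta\le2Ln^{-1/3}+\frac C{nx_0^2}=O(1/\log n).$$

The final step adds $\Delta=o(1)$. This closes the induction and shows that $r_0$ is finite. ∎

**Proof of Theorem II.2.** Choose $\zeta$ small in terms of $\theta$ and $\eta$. We claim that, after possibly replacing $e_1$ by $-e_1$, there is a time $r_1$ at which

$$
\phi\ge\Delta/4,\qquad\|w\|_6\le\zeta\phi,\qquad|\phi-r_1\Delta|+\|w-q^{(0)}\|\le\zeta .
$$

For a large radius, take $r_1=1$ and use (II.8) with $\iota$ small. For a small radius, apply Proposition II.10 with $L=2C_1/\zeta$. If $\phi<\Delta/4$ at time $r_0$, take one more step and use Proposition II.9. In this case $r_1\Delta=o(1)$, so all iterates up to time $r_1$ lie within $o(1)$ of $q^{(0)}$.

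Now apply Proposition II.9 until $\phi\ge\pi/2-\alpha$. This takes $O(1/\Delta)$ steps. Throughout them,

$$\phi_r=r\Delta+O(\zeta),\qquad\|w_r-q^{(0)}\|=O(\zeta).$$

Each point to which the proposition is applied is spread, because

$$\operatorname{sp}(q^{(r)})\ge\cos\phi_r\,\operatorname{sp}(w_r)\ge0.6\sin\alpha>1/25 .$$

Both conclusions follow. ∎

### F. Proofs for Arbitrary Initialization

We now use Lemma II.5(a). By increasing $C_0$, we may assume that $n\varepsilon$ is below any prescribed constant. Put $V=\psi(\theta)-f$.

The sum $\sum_i\omega_iq_i^2$ has mean $\theta$ and variance $\theta(1-\theta)\nu$. Taylor's theorem and $\nu\ge1/n$ therefore give

$$c\nu\le V(q)\le C\nu.\tag{II.10}$$

The next proposition shows that progress is multiplicative in $V$.

**Proposition II.11.** *Under either set of hypotheses in Theorem II.3, every step from $q\notin\mathcal B$ satisfies*

$$V(q^+)\ge(1+c_\star\Delta^2)V(q)$$

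*for a constant $c_\star>0$.*

*Proof.* By (II.10), it suffices to prove a decrease of $cm^2\Delta^2$ in $f$. Fix a small constant $m_0$.

*Case 1: $m\le m_0$.* By (II.4), the Hessian of $f/\kappa$ has an eigenvalue at most $-2m^2+Cm^4+C\varepsilon<0$. Thus $v=\delta/\Delta$ is a unit vector, and the quadratic model of $f/\kappa$ decreases at $\delta$ by at least $\Delta^2(m^2-Cm^4-C\varepsilon)$.

Comparison with $-\delta$ shows that $g^*v\le0$. For $0\le\sigma\le\Delta$, the model decrease at $\sigma v$ is therefore at least $\sigma^2(m^2-Cm^4-C\varepsilon)$.

Put $q_\sigma=q\cos\sigma+v\sin\sigma$ and $a_j=\sum_iq_i^{4-j}v_i^j$. Then $|a_j|\le m^2$ for $j\le2$, and $|a_3|\le m\sqrt{a_4}$. Expanding the fourth power shows that $P(q_\sigma)$ minus its second-order Taylor polynomial equals

$$-a_3\sigma^3-\tfrac14a_4\sigma^4+O(m^2\sigma^3+a_4\sigma^6).$$

Along this arc, the fourth power of the largest entry is at most $8(m^4+a_4\sigma^4)$. By Lemmas II.5(a) and II.6(a), the Taylor remainder of $f/\kappa-P$ is thus $O(\sigma^2(m^4+a_4\sigma^4+\varepsilon))$.

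Set $x=\sigma\sqrt{a_4}/(2m)$. Combining the estimates and completing the square gives

$$
f(q)-f(q_\sigma)\ge\kappa\sigma^2m^2\big[(1-x)^2-\iota(1+x^2)\big],\qquad\iota=C(m_0^2+\Delta_0+n\varepsilon).
$$

At least one of $\sigma=\Delta$ and $\sigma=\Delta/2$ has $|1-x|\ge1/5$. For that choice, $(1-x)^2\ge(1+x^2)/100$. Taking $\iota\le1/200$ proves the claim for the safeguarded method.

If $\Delta\le(2-\eta)/\sqrt n$, the full step has $x\le1-\eta/2$, because $a_4\le1$ and $m\ge n^{-1/2}$. Taking $\iota\le\eta^2/16$ proves the claim for the plain method.

*Case 2: $m>m_0$.* Say $|q_1|=m$. Put $s=e_1-m^2\mathbf 1$ and $v=qs$. Then $v$ is tangent, $\|v\|\le1$ and $\|s\|_\infty\le1$. Differentiation gives

$$
\begin{aligned}
\operatorname{Hess}F_\psi[v,v]&=\langle\operatorname{grad}F_\psi,qs^2\rangle+4\,\mathbb E\big[\psi''(\langle\omega,q^2\rangle)\langle\omega,q^2s\rangle^2\big]\\
&\le\|\operatorname{grad}F_\psi\|-c\,m^4(1-m^2)^2 .
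\end{aligned}
$$

Since $q\notin\mathcal B$, we have $1-m^2\ge\sin^2\alpha$. So for a constant $c_1>0$, either $\|g\|\ge c_1$ or $\lambda_{\min}(H)\le-c_1$.

The first three derivatives of $F_\psi$ are bounded independently of $n$. For small $\Delta_0$, the model decrease is therefore at least $c_1\Delta^2/2$, and its error is at most $C\Delta^3+C\varepsilon\Delta^2$. The full step decreases $f$ by at least $c_1\Delta^2/4$. ∎

**Proof of Theorem II.3.** By (II.10), $c/n\le V\le C$. Apply Proposition II.11. ∎

The lower bound rests on a different fact. Up to small errors, a step applies one convex function to every coordinate.

**Proof of Theorem II.4.** We compare each iterate $q$ with a nonnegative, nonincreasing, convex sequence $y$ supported on the first $\lfloor\sqrt n\rfloor$ indices. Initially $y=q^{(0)}$. Define

$$\ell=\frac{y_1}{y_1-y_2},\qquad W=y_1^2\ell .$$

Convexity gives $y_i\ge y_1(1-(i-1)/\ell)$, and hence

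$$W\le8\|y\|^2.\tag{II.11}$$

Initially $W=3+o(1)$. Our induction hypothesis is

$$
n^{-0.26}\le y_1\le n^{-0.24},\qquad W\ge n^{-0.01},\qquad\|q-y\|\le n^{-0.45}.\tag{II.12}
$$

It implies $W\ell\to\infty$ and $\ell\to\infty$. Since $\epsilon_g+\epsilon_H\le C(m^4+1/n)$, Lemma II.7 gives

$$\lambda\ge3y_1^2(1-Cn^{-0.19}),\qquad\|z\|/\lambda\le Cn^{-0.48}.$$

*Step 1: the multiplier $\beta$.* Let $j\ge2$ be the number of entries of $y$ that are at least $3y_1/4$. Convexity gives $y_{2j-1}\ge y_1/2$. The entries below $3y_1/4$ therefore carry at least $1/9$ of $\|y\|^2$.

It follows that $\|y\|_4^4\le0.96\,y_1^2\|y\|^2$, and so $\nu\le0.97y_1^2$. Since $\Delta\le1/400$, we obtain $|\beta|\le0.98y_1^2$. Thus $b=\lambda/3-\beta$ lies in $[\lambda/200,\lambda]$. Equation (II.3) becomes

$$(\lambda-3q_i^2)(\delta_i+q_i/3)=bq_i+z_i.\tag{II.13}$$

*Step 2: the distance to the pole.* Put $\gamma=1-3y_1^2/\lambda$, and let $k=\lceil c'W\ell\rceil$ for a small constant $c'$. For $i\le k$, we have $q_i\ge y_1/3$ and

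$$|\lambda-3q_i^2|\le\lambda\big(|\gamma|+Ck/\ell+Cn^{-0.19}\big).$$

Take norms in (II.13) over these indices, and use $\|\delta+q/3\|\le1$. The result is

$$\frac{\sqrt{c'}\,W}{600}\le|\gamma|+Cc'W+Cn^{-0.19}.$$

For small $c'$, this gives $|\gamma|\ge cW$. Since $\gamma\ge-Cn^{-0.19}$, we conclude that $cW\le\gamma\le1$.

*Step 3: the update.* The next iterate is $q^+=q\cos\sigma+\tau\delta$, with $\sigma\le1/400$ and $\tau\in[1/3,1]$. By (II.13),

$$
q_i^+=\Phi(q_i)+\frac{\tau z_i}{\lambda-3q_i^2},\qquad\Phi(v)=v\Big(\cos\sigma-\frac\tau3+\frac{\tau b}{\lambda-3v^2}\Big).
$$

Set $y_i^+=\Phi(y_i)$. The function $\Phi$ is increasing and convex on $[0,y_1]$, and $\Phi(0)=0$. So $y^+$ is again a sequence of the required type.

On the range of the entries of $q$ and $y$, we have $\lambda-3v^2\ge\lambda\gamma/2$, and hence $|\Phi'|\le C/\gamma^2$. Using $W=y_1^3/(y_1-y_2)$, we obtain

$$
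\frac{cy_1}\gamma\le y_1^+\le\frac{Cy_1}\gamma,\qquad W^+\ge\frac{cW}\gamma,\qquad\|q^+-y^+\|\le\frac C{\gamma^2}\big(\|q-y\|+n^{-0.48}\big).\tag{II.14}
$$

*Step 4: closing the induction.* Suppose that (II.12) holds at times $0,\dots,r-1$. The last estimate in (II.14) gives $\|y^{(r)}\|\le2$, so $W_r\le32$ by (II.11). The middle estimate then gives

$$\prod_{s<r}\gamma_s^{-1}\le C^r,\qquad W_r\ge c^r .$$

Substituting into the other two estimates gives

$$c^r\le y_1^{(r)}/y_1^{(0)}\le C^r,\qquad\|q^{(r)}-y^{(r)}\|\le C^rn^{-0.48}.$$

Since $y_1^{(0)}=(\sqrt3+o(1))n^{-1/4}$, these bounds imply (II.12) at time $r$ whenever $r\le c\log n$. Finally, (II.12) gives $\|q^{(r)}\|_\infty\le n^{-1/5}$. ∎

## III. The Complete Recovery Pipeline

We keep the rounding and deflation of [1]. Rounding a vector $r$ means solving

$$\text{minimize}\quad\|q^*\widehat Y\|_1\quad\text{subject to}\quad\langle r,q\rangle=1.$$

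We use [1, Lemma III.2] in the following form. Let $\theta<1/3$, $\widehat Y=X_0$ and $p\ge Cn^2\log(n/\theta)/\theta$. For each $i$, with probability at least $1-Cp^{-6}$, rounding returns a multiple of $e_i$ for every unit vector $r$ with $|r_i|\ge249/250$.

The pipeline repeats three operations.

1. Restrict $f$ to the unit sphere orthogonal to all previous rounding outputs.
2. Run the safeguarded TRM from any point. Stop at the first $q$ for which $V(q^+)<(1+c_\star\Delta^2)V(q)$. In dimension one, take either unit vector.
3. Round $q$.

**Corollary III.1.** *Fix $\theta<1/3$, $\mu$, and a sufficiently small constant radius. Let $A_0$ be any invertible matrix, and let $p\ge C_0n^3\log p$. With probability at least $1-Cnp^{-6}$, the pipeline recovers $A_0$ and $X_0$ up to scaling and permutation. It uses $O(\log n)$ trust-region steps and one linear program per atom.*

*Proof.* Suppose that the rows outside a set $J$ have been recovered. The corresponding outputs are multiples of $QM^{-1}e_i$. Let $E$ have columns $e_i$ for $i\in J$. An orthonormal basis of the remaining subspace is

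$$U=QME(E^*M^2E)^{-1/2}.$$

The restricted objective is $v\mapsto f_0(MQ^*Uv)$, and $\|MQ^*U-E\|\le C\varepsilon$. The uniform estimate (V.1) below therefore gives Lemma II.5(a) in dimension $|J|$, simultaneously for all $J$.

By (II.10), the stopping rule is met within $O(\log n)$ steps. By Proposition II.11, the point at which it is met lies in the rounding region of the restricted problem.

In the variable $MQ^*q$, the linear program has data $X_0$ and constraint vector $M^{-1}Q^*r$. This vector is within angle $\alpha+C\varepsilon<\arccos(249/250)$ of some $\pm e_i$ with $i\in J$. Rounding thus recovers a new row. Once all rows are known, $Y=A_0X_0$ determines $A_0$. ∎

## IV. Discussion

The curvature at the flattest saddle point is a poor guide to the cost of the TRM on this problem. Where the curvature is weak, the relevant range of objective values is equally small, and the trust-region step is insensitive to this common scale. The deterministic arguments use only regularity of $\psi$. They therefore also apply to $P$ itself, that is, to orthogonal fourth-order tensor decomposition with equal weights.

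Several points remain open. Our worst-case theorems fix $\mu$, and their bounds match in $n$ but not in $\Delta$. The cycle at radius about $2/\sqrt n$ concerns the population objective, and we do not know whether finite samples make the safeguard unnecessary. The $n^4$ in (II.2) comes from bounding each coordinate of the sampling error by its full norm, and is probably not sharp. Finally, we count exact subproblem solutions, as [1] does. The trajectory of a truncated solver would need a separate analysis.

## V. Proofs of Technical Results

### A. Proof of Lemma II.5

*Concentration.* Let $x$ be a column of $X_0$, let $\|q\|\le2$, and let $\|v\|=1$. The variables

$$h_\mu(q^*x),\qquad h_\mu'(q^*x)\,v^*x,\qquad\mu h_\mu''(q^*x)(v^*x)^2,\qquad(v^*x)^2$$

have subexponential norms bounded by an absolute constant. Apply Bernstein's inequality [18, Theorem 2.8.1] on a $(\mu/p)^{10}$-net of pairs $(q,v)$. The net has logarithmic size $O(n\log(p/\mu))$, so all empirical deviations on it are at most $C\varepsilon$, with the required probability.

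Except with probability $Cp^{-10}$, all columns have norm at most $p$. The empirical averages and their expectations are then $Cp^3/\mu$-Lipschitz in $(q,v)$. Hence $\|\Sigma-I\|\le C\varepsilon$, and

$$
\sup_{\|q\|\le2}\Big(|f_0-F_{\psi_\mu}|+\|\nabla(f_0-F_{\psi_\mu})\|+\mu\|\nabla^2(f_0-F_{\psi_\mu})\|\Big)\le C\varepsilon.\tag{V.1}
$$

*Part (a).* Gaussian integration by parts gives $\psi_\mu^{(k)}(s)=2^{-k}\mathbb Eh_\mu^{(2k)}(\sqrt sZ)$. For $k\ge1$, this is bounded by $C_k\mu^{1-2k}$. If $\varphi_s$ is the $\mathcal N(0,s)$ density, then

$$
\psi_\mu'(s)=\frac12\int h_\mu''(t)\varphi_s(t)\,dt,\qquad\psi_\mu''(s)=\frac1{4s}\int t\,h_\mu'''(t)\varphi_s(t)\,dt.\tag{V.2}
$$

We have $th_\mu'''(t)<0$ for $t\ne0$, and $\psi_\mu''(0)=-1/(2\mu^3)$. So the restriction of $\psi_\mu$ to $[0,4]$ has a $K(\mu)$-regular extension $\psi$.

For any regular $\psi$, the chain rule bounds the first three derivatives of $F_\psi$ on $\{\|q\|\le2\}$ by $C(K)$. Replacing $q$ by $Mq$ therefore adds an error of at most $C\varepsilon$. A Riemannian Hessian on the sphere has norm at most the sum of the Euclidean Hessian and gradient norms. This proves (a).

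*Part (b).* Put $s_0=10^{-4}\theta$. For all $\mu\le1$, we have $\int h_\mu''=2$ and $\int_{-1}^1|th_\mu'''(t)|\,dt\ge c$. By (V.2), on $[s_0/2,4]$ the first four derivatives of $\psi_\mu$ are bounded by $C(\theta)$, and $\psi_\mu''\le-c(\theta)$.

Choose a smooth map $j:[0,4]\to[s_0/2,4]$ with $j(s)=s$ for $s\ge s_0$. Define $\psi$ by $\psi''=\psi_\mu''\circ j$ and $\psi=\psi_\mu$ on $[s_0,4]$. It has a $K(\theta)$-regular extension.

If $q$ is spread, then $\operatorname{sp}(Mq)\ge1/50$. Apply Hoeffding's inequality to $\sum_i\omega_i\min\{(Mq)_i^2,1/n\}$. It shows that $\sum_i\omega_i(Mq)_i^2>s_0$ except with probability $e^{-cn}$. The first two derivatives of $F_\psi-F_{\psi_\mu}$ at $Mq$ are thus at most $C\mu^{-3}e^{-cn}=o(n^{-3})$. Combining this with (V.1), as in part (a), proves (b). ∎

### B. Proof of Lemma II.6

Put $\xi_i=\omega_i-\theta$, $S=\sum_i\xi_iq_i^2$ and $S_i=S-\xi_iq_i^2$. On the sphere, $F_\psi=\mathbb E\psi(\theta+S)$. For a smooth function $\chi$, the function $R(q)=\mathbb E\chi(S)$ satisfies

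$$
\partial_iR=2q_ir_i,\qquad\nabla^2R[v,v]=2\sum_ir_iv_i^2+4\,\mathbb E\big[\chi''(S)\langle\xi,qv\rangle^2\big],
$$

where

$$
r_i=\mathbb E[\xi_i\chi'(S)]=\theta(1-\theta)\int_{-\theta q_i^2}^{(1-\theta)q_i^2}\mathbb E\chi''(S_i+t)\,dt.
$$

It suffices to bound these Euclidean derivatives. Let $\|v\|=1$.

*Part (a).* Let $\chi(s)$ be $\psi(\theta+s)$ minus its quadratic Taylor polynomial at $s=0$. On the sphere, $R=F_\psi-\psi(\theta)-\kappa P$.

We have $\chi''(s)=\psi'''(\theta)s+O(s^2)$, $\mathbb ES_i=0$ and $\mathbb ES_i^2\le m^2$. Hence $|r_i|\le Cm^2q_i^2$, which gives the gradient bound. The Hessian bound follows from

$$
\big|\mathbb E[S\langle\xi,qv\rangle^2]\big|\le\sum_iq_i^4v_i^2\le m^4,\qquad\mathbb E[S^2\langle\xi,qv\rangle^2]\le C\nu\|qv\|^2\le Cm^4 .
$$

*Part (b).* Take $\chi(s)=\psi(\theta+s)$, and subtract the corresponding formulas for $\mathbb E\chi(\xi_1q_1^2)$. Put $d=\|q_{-1}\|_6$, so that $\mathbb ES_1^2\le d^3$.

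For $i\ge2$, we have $|r_i|\le Cq_i^2$. Since $S_1$ is centered and independent of $\xi_1$, the two values of $r_1$ differ by $O(d^3)$. This gives the gradient bound and controls the first Hessian term.

For the second Hessian term, write $\langle\xi,qv\rangle=\xi_1q_1v_1+U$. Here $U$ is centered, is independent of $\xi_1$, and has $\mathbb EU^2\le d^2$. Expand $\chi''$ around $\xi_1q_1^2$. The terms containing $(\xi_1q_1v_1)^2$ differ by $O(d^3)$. The cross term is $O(d^{5/2})$, and the term containing $U^2$ is $O(d^2)$. ∎

### C. Proof of Lemma II.8

Generate $q^{(0)}$ by normalizing a standard Gaussian vector. The claims about $\nu$, $\|q\|_6$ and $\operatorname{sp}(q)$ follow from the law of large numbers, using $\mathbb E\min\{Z^2,1\}>0.51$. The same argument gives $\sum_ib_i^{2j}\le Cn^{1-j}$ for $j=1,3,5$.

By classical extreme value theory [19], the largest of $n$ independent squared standard Gaussians is $(2+o(1))\log n$ in probability. Its gap to the second largest converges in law to an exponential variable of mean 2. This gives the claims about $q_1$ and $q_2$. It also gives

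$$A_i\le\frac{2q_1^2}{q_1^2-q_2^2}\le C_\eta\log n .$$

By the Gaussian tail bound and Markov's inequality, with probability $1-o(1)$ at most $n^{1/4}$ indices have $q_i\ge0.9q_1$. These indices contribute $o(n^{1-j})$ to (II.5), and they satisfy $b_i^2\ge(\log n)/n$. Every other index has $A_i\le10$ and $b_i^2\ge1/n$. The remaining claims follow. ∎
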